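# The Worst Stationary Point of t-Logistic Regression under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-logistic loss gives up convexity in order to resist label noise, so an optimizer may stop at any of its stationary points. We ask how inaccurate such a point can be when the features are Gaussian and an adversary changes a fraction $\eta$ of the labels. We find the answer, with its leading constant, for every $t\ge1$. The order is $\eta\sqrt{\log(1/\eta)}$ at $t=1$, $\eta$ for $1<t<2$, $\eta\sqrt{\log(1/\eta)}$ again at $t=2$, and $\eta^{2/t}$ for $t>2$. For $t\ge2$ the worst error is reached by local minima, although every global minimum has error $O(\eta)$. We then determine the order for margin losses with power tails, for all pairs of tail exponents but one. This covers the trust losses and the bi-tempered losses.

## 1. Introduction

A linear classifier $\theta\in\mathbb R^d$ for labels $y\in\{\pm1\}$ is trained on a surrogate risk and judged by its error:

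$$J(\theta)=\mathbb E\,l(y\langle\theta,x\rangle),\qquad \operatorname{err}(\theta)=\mathbb P(y\langle\theta,x\rangle\le0).\tag{1}$$

Write $\operatorname{opt}=\inf_\theta\operatorname{err}(\theta)$. A convex loss $l$ makes $J$ easy to minimize but sensitive to wrong labels (Long and Servedio, 2010). Even with Gaussian features, its minimizer can have error of order $\operatorname{opt}\sqrt{\log(1/\operatorname{opt})}$ (Diakonikolas et al., 2020).

The t-logistic loss (Ding and Vishwanathan, 2010; Ding et al., 2011) is a non-convex alternative. Ding et al. establish two facts about it for every $t>1$. It is *robust*, in the sense that $ul'(u)$ is bounded, and its risk can have several local minima. Neither fact distinguishes one $t$ from another, or tells us how well the local minima classify.

We therefore study

$$W(\eta)=\sup\{\operatorname{err}(\theta):\ \nabla J(\theta)=0\},\tag{2}$$

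where the supremum also runs over all $d\ge2$ and all laws of $(x,y)$ with $x\sim N(0,I_d)$ and $\operatorname{opt}\le\eta$. Stationarity is the natural requirement, since it characterizes the fixed points of the block coordinate descent of Ding et al. (2011, Section 10.1).

We compute $W(\eta)$ for the t-logistic loss up to a factor $1+o(1)$ as $\eta\to0$. There is a transition at $t=2$. Below it, multimodality costs at most a constant factor. Above it, an error of order $\eta$ can become one of order $\eta^{2/t}$.

Section 2 reviews the losses, and Section 3 reduces stationarity to two scalar equations. Section 4 solves the problem for t-logistic regression, and Section 5 treats other losses. We discuss global minima and related work in Section 6 and give an outlook in Section 7.

## 2. Loss Functions

Throughout, $L=\log(1/\eta)$ and $\gamma$ is Euler's constant. The constants in $\lesssim$ and $\asymp$ depend only on the loss, and $\sim$ means that the ratio tends to 1.

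### 2.1 Tail Exponents

We consider $C^1$ losses $l\ge0$ with $w=-l'>0$. The loss has *tail exponents* $a\in(1,\infty]$ and $b\in[0,\infty]$ if

$$w(u)\asymp u^{-a},\qquad w(-u)\asymp u^{-b}\qquad(u\to+\infty).$$

An infinite exponent means decay faster than every power. The loss is robust exactly when $b\ge1$. Define

$$s(u)=l(-u)-l(u),\qquad s'(u)=w(u)+w(-u).$$

For a robust loss, $A=\sup_{u>0}us'(u)$ is finite. When $b=1$ we also require that, for some $\kappa,c_0>0$,

$$us'(u)\to\kappa,\qquad s(u)=\kappa\log(c_0u)+o(1)\qquad(u\to+\infty).\tag{3}$$

### 2.2 The t-logistic Loss

Let $\log_tp=(p^{1-t}-1)/(1-t)$, with $\log_1=\log$. The t-logistic loss is $l(u)=-\log p(u)$. Eliminating the log-partition function from the model shows that $p=p(u)$ is determined by

$$2u=\log_tp-\log_t(1-p),\qquad\text{so that}\qquad p'=\frac{2}{p^{-t}+(1-p)^{-t}}.\tag{4}$$

For $t=1$ this is the logistic loss $\log(2\cosh u)-u$. For $t>1$, put $\kappa=1/(t-1)$. Then (4) gives $p(-u)=1-p(u)\sim(2u/\kappa)^{-\kappa}$ as $u\to\infty$. Since $w=p'/p$ and $s=\log\frac p{1-p}$,

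$$uw(-u)\to\kappa,\qquad uw(u)\sim\kappa(2u/\kappa)^{-\kappa},\qquad s(u)=\kappa\log(2u/\kappa)+o(1).\tag{5}$$

Thus $a=t/(t-1)$, $b=1$, and (3) holds with $c_0=2/\kappa$.

## 3. Optimal Condition for Gaussian Features

Let $\theta^*$ be a unit vector with $\operatorname{err}(\theta^*)=\operatorname{opt}\le\eta$. Given $\theta$, choose coordinates in which

$$\theta=Re_1,\qquad\theta^*=\cos\alpha\,e_1-\sin\alpha\,e_2,\qquad R\ge0,\quad\alpha\in[0,\pi].$$

Fold the plane by setting

$$z=(z_1,z_2)=\operatorname{sign}(x_1)(x_1,x_2)=\rho(\sin\phi,\cos\phi).$$

Then $z_1$ is half-normal, with density at most 1, and $z_2$ is an independent standard normal. The angle $\phi$ is uniform on $(0,\pi)$, and $\rho^2/2$ is an independent standard exponential. Put $U=Rz_1$ and

$$S(v)=\mathbb E\,s(\rho v),\qquad D(R)=\mathbb E[Uw(U)].$$

Direct integration gives, for $R\ge2$,

$$D(R)\asymp R^{1-a}\ \ (a<2),\qquad D(R)\asymp\frac{\log R}R\ \ (a=2),\qquad D(R)\asymp\frac1R\ \ (a>2).\tag{6}$$

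For $R>0$, let $f(z)$ be the conditional probability, given $z$, that $\theta$ errs. The two classifiers disagree exactly when $\phi<\alpha$. Writing $\varepsilon=\operatorname{err}(\theta)$ and $h=f-\mathbf 1\{\phi<\alpha\}$, we have

$$\varepsilon=\mathbb Ef,\qquad\operatorname{err}(\theta^*)=\mathbb E|h|\le\eta,\qquad|\varepsilon-\alpha/\pi|\le\eta.\tag{7}$$

Every measurable $f$ with values in $[0,1]$ can occur: flip the label $\operatorname{sign}(x_1)$ with probability $f(z)$.

**Lemma 3.1** *If $\theta\neq0$ is stationary, then*

$$\mathbb E[f\,Us'(U)]=D(R),\tag{8}$$

$$\mathbb E[f\,s'(U)z_2]=0.\tag{9}$$

*For $d=2$ these conditions are also sufficient. They are respectively equivalent to*

$$\mathbb E[f\,Uw(-U)]=\mathbb E[(1-f)Uw(U)],\tag{10}$$

$$S(R\sin\alpha)=-\pi\,\mathbb E[h\,Rs'(U)z_2].\tag{11}$$

**Proof** The vector $y(x_1,x_2)$ equals $z$ when $\theta$ is correct and $-z$ otherwise. So the first two coordinates of $\nabla J$ are

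$$\mathbb E[f\,s'(U)z]-\mathbb E[w(U)z].\tag{12}$$

Since $\mathbb E[w(U)z_2]=0$, this gives (8) and (9), and (10) is a rearrangement of (8). For (11), use the identity, valid for bounded $g$,

$$\mathbb E[g(\phi)Rs'(U)z_2]=\frac1\pi\int_0^\pi g(\phi)\,\frac{d}{d\phi}S(R\sin\phi)\,d\phi.\tag{13}$$

■

The next lemma locates the stationary points. Its proof tests the gradient against $\theta^*$, as in the analysis of the perceptron (Novikoff, 1962). The Cauchy–Schwarz bound on the noise follows Diakonikolas et al. (2020).

**Lemma 3.2** *For small $\eta$, every stationary point satisfies the following.*

1. *$R\gtrsim\eta^{-1/4}$.*
2. *If $b\ge1$, then $R\gtrsim1/\eta$.*
3. *If $b\le1$, then $\varepsilon\lesssim D(R)$. In particular, $\alpha\to0$ uniformly as $\eta\to0$.*

**Proof** Let $V=\langle\theta^*,x\rangle$ and $N=\{yV\le0\}$. The equation $\langle\nabla J,\theta^*\rangle=0$ says that

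$$\mathbb E[w(yRx_1)|V|]=2\,\mathbb E[\mathbf 1_Nw(yRx_1)|V|].\tag{14}$$

Put $r=\max(R,1)$ and $\Delta=|\cos\alpha|/r+\sin\alpha\ge1/r$. Consider the event that $1/(2r)\le|x_1|\le1/r$, that $|x_2|\ge1$, and that the two terms of $V$ do not have opposite signs. It has probability $\gtrsim1/r$, and on it $|V|\ge\Delta/2$ and $w(yRx_1)\gtrsim1$. So the left side of (14) is $\gtrsim\Delta/r\ge r^{-2}$. The right side is $\lesssim\sqrt\eta$, which proves part 1.

If $b\ge1$, then $w(u)\lesssim1/(1+|u|)$. Hence $w(yRx_1)|V|\lesssim\Delta(1+G)$, where $G=|x_2|/(1+R|x_1|)$ satisfies $\mathbb EG^2\lesssim1/R$. Now (14) gives $1/R\lesssim\eta+\sqrt{\eta/R}$, which proves part 2.

If $b\le1$, then $uw(-u)\gtrsim1$ for $u\ge1$. By (10) and (6), $\varepsilon\lesssim\mathbb P(U<1)+D(R)\lesssim D(R)$. The claim about $\alpha$ follows from part 1 and (7). ■

**Lemma 3.3** *If $b<a$ and $b\le2$, then $W(\eta)\ge\eta$ for $0<\eta<1/2$.*

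**Proof** Take $d=2$ and $f\equiv\eta$, so that (9) holds. The ratio $D(R)/\mathbb E[Us'(U)]$ tends to $1/2$ as $R\to0$. It tends to 0 as $R\to\infty$, because its denominator has order $R^{1-b}$ for $b<2$ and $(\log R)/R$ for $b=2$. Hence (8) holds for some $R$. ■

## 4. Worst-Case Error of t-logistic Regression

The first two subsections apply to every loss with $b=1$. Since $\mathbb E\log\rho=(\log2-\gamma)/2$, condition (3) and dominated convergence give

$$S(v)=\kappa\log(cv)+o(1)\quad(v\to\infty),\qquad c=\sqrt2\,e^{-\gamma/2}c_0.\tag{15}$$

### 4.1 Heavy Right Tail

When $a\le2$, equation (8) makes the norm $R$ much larger than $1/\varepsilon$. The clean labels then pull $\theta$ towards $\theta^*$ with a force of about $\log(R\varepsilon)$. By changing labels on both sides of the current boundary, the adversary can pull back with a force of about $2\log(R\eta)$. The following proposition makes this balance exact.

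**Proposition 4.1** *Let $b=1$ and $a\le2$.*

1. *Along any sequence of stationary points with $\eta\to0$ and $\varepsilon/\eta\to\infty$,*
$$\kappa\varepsilon\sim D(R),\qquad\varepsilon\le(1+o(1))\frac{\pi c}4R\eta^2.\tag{16}$$
2. *Fix $\zeta\in(0,1)$. For large $R_1$, define $\varepsilon_1$ and $\eta$ by*
$$\kappa\varepsilon_1=(1-\zeta)D(R_1),\qquad(1+\zeta)\varepsilon_1=\frac{\pi c}4R_1\eta^2.\tag{17}$$
*There is a labeling of $\mathbb R^2$ with $\operatorname{opt}\le\eta$ for which $J$ has a local minimum of error $(1-o(1))\varepsilon_1$ as $R_1\to\infty$. Moreover, $\varepsilon_1/\eta\to\infty$.*

**Proof** *Part 1.* Lemma 3.2 and (7) give $R\varepsilon\to\infty$ and $\alpha\sim\pi\varepsilon\to0$. For each fixed $K$ we have $\mathbb P(U\le K)\le K/R=o(\varepsilon)$. Since $us'(u)$ is bounded and tends to $\kappa$, equation (8) yields $D(R)\sim\kappa\varepsilon$.

We bound the right side of (11) by a Neyman–Pearson argument. Put

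$$g=Rs'(U)|z_2|,\qquad\tau=\tan(\pi\eta/2),\qquad\lambda=\kappa/\tau,\qquad B=\{z_1<\tau|z_2|\}.$$

Then $\mathbb P(B)=\eta$. Since $|h|\le1$ and $\mathbb E|h|\le\eta$,

$$\mathbb E[|h|g]\le\lambda\eta+\mathbb E(g-\lambda)_+=\mathbb E[\mathbf 1_Bg]+\mathcal E,$$

where

$$\mathcal E=\mathbb E\big[\mathbf 1_{B^c}(g-\lambda)_++\mathbf 1_B(\lambda-g)_+\big].$$

Substituting $z_1=\tau\xi$ gives

$$\mathcal E\le\mathbb E_{z_2}\int_0^\infty\Big[\mathbf 1\{\xi\ge|z_2|\}(\tau g-\kappa)_++\mathbf 1\{\xi<|z_2|\}(\kappa-\tau g)_+\Big]d\xi.$$

Here $\tau g=R\tau s'(R\tau\xi)|z_2|\le A|z_2|/\xi$. So the integrand is at most $A\,\mathbf 1\{\xi\le A|z_2|/\kappa\}$, and $\mathcal E=O(1)$. If $R\eta\to\infty$, then $\tau g\to\kappa|z_2|/\xi$ pointwise, the integrand tends to zero, and $\mathcal E=o(1)$.

By (13), $\mathbb E[\mathbf 1_Bg]=\frac2\pi S(R\sin(\pi\eta/2))$. Thus (11) gives

$$S(R\sin\alpha)\le2S(\pi R\eta/2)+\pi\mathcal E.$$

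The left side diverges, so $R\eta\to\infty$ and $\mathcal E=o(1)$. By (15),

$$cR\alpha\le(1+o(1))(\pi cR\eta/2)^2,$$

which is the inequality in (16).

*Part 2.* By (6), $\varepsilon_1\to0$ and $R_1\varepsilon_1\to\infty$. Hence $\eta=o(\varepsilon_1)$ and $R_1\eta\to\infty$. Set $\alpha=\pi\varepsilon_1$ and $\delta=\pi\eta$, and flip the label $\operatorname{sign}(x_1)$ exactly when $\delta<\phi<\alpha$. By (7), $\operatorname{opt}\le\eta$.

Consider the region

$$\Omega=\{R(\cos\vartheta,-\sin\vartheta):\ R\ge R_1,\ 0\le\vartheta\le\delta/2\}.$$

A point of $\Omega$ has error $(\alpha-\delta+\vartheta)/\pi\in[\varepsilon_1-\eta,\varepsilon_1]$. Its margin on the flipped examples is at most $-R\rho\sin(\delta/2)$. Since $l(u)\to\infty$ as $u\to-\infty$, the risk tends to infinity with $R$, uniformly on $\Omega$. So it attains a minimum on $\Omega$.

The odd part of $l$ is $-s/2$, and the expectation of the even part depends only on $R$. Therefore

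$$J=J_{\rm even}(R)-\frac1{2\pi}\int_0^\pi\big(1-2\cdot\mathbf 1\{\delta<\phi<\alpha\}\big)S(R\sin(\phi-\vartheta))\,d\phi,$$

$$\pi\,\partial_\vartheta J=S(R\sin\vartheta)+S(R\sin(\delta-\vartheta))-S(R\sin(\alpha-\vartheta)).$$

We check the three sides of $\Omega$.

- At $\vartheta=0$ we have $\partial_\vartheta J<0$, because $S$ is strictly increasing.
- At $\vartheta=\delta/2$, equations (15) and (17) give, uniformly in $R\ge R_1$,
$$\pi\,\partial_\vartheta J=\kappa\log\frac{cR\delta^2}{4\alpha}+o(1)\ge\kappa\log(1+\zeta)+o(1)>0.$$
- At $R=R_1$, apply (12) in coordinates aligned with $\theta$. As in the first step of part 1,
$$R\,\partial_RJ\le(\kappa+o(1))\varepsilon_1-D(R_1)<0.$$

The minimum over $\Omega$ is therefore interior, and is a local minimum of $J$. ■

### 4.2 Light Right Tail

For $a>2$ the problem has a scaling limit. Let $\nu$ be the measure on $\{(u,v):u>0,\ v\in\mathbb R\}$ with density $e^{-v^2/2}/\pi$. Write $\nu(F)=\int F\,d\nu$ and $T=\nu(uw(u))<\infty$. Define

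$$C(l)=\sup\left\{\frac{\nu(F)}{\nu(|F-\mathbf 1\{u<Mv\}|)}\ :\ \nu(F\,us'(u))=T,\ \ \nu(F\,s'(u)v)=0\right\}.\tag{18}$$

The supremum is over $M\ge0$ and measurable $0\le F\le1$ with $\nu((1+|v|)F)<\infty$. The constraints force the denominator to be positive. For each $M$, this is a linear-fractional program with two equality constraints.

**Proposition 4.2** *If $b=1$ and $a>2$, then $1\le C(l)<\infty$ and $W(\eta)\sim C(l)\,\eta$.*

**Proof** Lemmas 3.2 and 3.3, with (6), give $\eta\le W(\eta)\lesssim\eta$. It remains to identify the limit of $W(\eta)/\eta$. We use the change of variables

$$R\,\mathbb E\,g(U,z_2)=\nu\big(g\,e^{-u^2/(2R^2)}\big).$$

*Lower bound.* Write $\Phi(F)=(\nu(Fus'),\nu(Fs'v))$, and let $\Phi_R$ be the same map with the extra factor $e^{-u^2/(2R^2)}$. Fix a feasible pair $(M,F)$ and $\zeta\in(0,1)$. Let

$$F_0=0,\qquad F_\pm=\mathbf 1\{u<K,\ \pm v>0\}.$$

For large $K$, their images under $\Phi$ form a triangle with $(T,0)$ in its interior. The same then holds for the three mixtures $(1-\zeta)F+\zeta F_i$.

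As $R\to\infty$, we have $\Phi_R\to\Phi$ on these mixtures and $RD(R)\to T$. So for every large $R$, some convex combination $G$ of them satisfies $\Phi_R(G)=(RD(R),0)$. By Lemma 3.1, the choice $f(z)=G(Rz_1,z_2)$ makes $Re_1$ stationary.

Taking $\tan\alpha=M/R$ in (7), we obtain

$$R\varepsilon\ge\nu(F)-K'\zeta-o(1),\qquad R\operatorname{opt}\le\nu(|F-\mathbf 1\{u<Mv\}|)+K'\zeta,$$

with $K'$ independent of $R$ and $\zeta$. Choose $R$ so that the last right side equals $R\eta$. Letting $\eta\to0$ and then $\zeta\to0$ gives $\liminf W(\eta)/\eta\ge C(l)$. In particular, $C(l)$ is finite.

*Upper bound.* Take stationary points with $\varepsilon\sim W(\eta)$. Lemma 3.2 and (7) give $R\varepsilon\lesssim1\lesssim R\eta$ and show that $M=R\tan\alpha$ is bounded. Set

$$F(u,v)=f(u/R,v)\,e^{-u^2/(2R^2)}.$$

Then

$$\nu(F)=R\varepsilon,\qquad\Phi(F)=(RD(R),0),\qquad\nu(|F-\mathbf 1\{u<Mv\}|)\le R\eta+o(1).$$

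The first constraint in (18) has a deficit $T-RD(R)$, which is nonnegative and $o(1)$. To remove it, add a multiple of

$$\tilde F(u,v)=\min\{1-F(u,v),\,1-F(u,-v)\}\,\mathbf 1\{1<u<K\}.$$

For a large fixed $K$ we have $\nu(\tilde F)\ge\nu(1<u<K)-2\nu(F)\ge1$. Since $us'(u)\gtrsim1$ for $u\ge1$, a multiple of size $o(1)$ suffices. The second constraint is preserved because $\tilde F$ is even in $v$. Hence $R\varepsilon\le C(l)(R\eta+o(1))$, as required. ■

### 4.3 Dependence on t

**Theorem 4.3** *For the t-logistic loss $l_t$, as $\eta\to0$,*

$$W(\eta)\sim\begin{cases}\dfrac2{\sqrt\pi}\,\eta\sqrt L,&t=1,\\[2mm] C(l_t)\,\eta,&1<t<2,\\[2mm] \Big(\dfrac{\sqrt\pi}2e^{-\gamma/2}\Big)^{1/2}\eta\sqrt L,&t=2,\\[2mm] \Big(\dfrac\pi4e^{-\gamma/2}\,G_t^{\,t-1}\Big)^{1/t}\eta^{2/t},&t>2,\end{cases}$$

*where $G_t=\pi^{-1/2}\,\Gamma\big(\frac{t-2}{2t-2}\big)$. For $t=1$ and $t\ge2$, the same asymptotics hold if (2) is restricted to local minima in dimension two.*

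**Proof** For $1<t<2$ we have $a>2$, and Proposition 4.2 applies.

Let $t\ge2$. By (5), with dominated convergence when $t>2$,

$$\frac{D(R)}\kappa\sim\begin{cases}(2R/\kappa)^{-\kappa}\,\mathbb Ez_1^{-\kappa}=G_t\,(2\sqrt2R/\kappa)^{-\kappa},&t>2,\\[1mm] \dfrac{\log R}{\sqrt{2\pi}\,R},&t=2.\end{cases}$$

Here $c=2\sqrt2e^{-\gamma/2}/\kappa$. The relation $\kappa\varepsilon\sim D(R)$ therefore gives

$$cR\sim e^{-\gamma/2}(G_t/\varepsilon)^{t-1}\quad(t>2),\qquad cR\sim\frac{2e^{-\gamma/2}}{\sqrt\pi}\,\frac{\log(1/\varepsilon)}\varepsilon\quad(t=2).$$

Substituting in the inequality of (16), we obtain respectively

$$\varepsilon^t\le(1+o(1))\frac\pi4e^{-\gamma/2}G_t^{\,t-1}\eta^2,\qquad\varepsilon^2\le(1+o(1))\frac{\sqrt\pi}2e^{-\gamma/2}\eta^2L.$$

In (17), $\eta$ is continuous in $R_1$ and tends to zero, so every small $\eta$ occurs. Thus $W(\eta)/\eta\to\infty$, and the upper bounds just derived apply to points with $\varepsilon\sim W(\eta)$. The same elimination applied to (17) gives matching lower bounds as $\zeta\to0$. For $t=2$ it uses $\log(1/\varepsilon_1)\sim L$.

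Finally let $t=1$. Then $s'=2$ and $S(v)=\sqrt{2\pi}\,v$. The Gaussian tail estimate

$$\sup\{\mathbb E|hz_2|:\ |h|\le1,\ \mathbb E|h|\le\eta\}\sim\eta\sqrt{2L}\tag{19}$$

and (11) give $\sin\alpha\le(2\sqrt\pi+o(1))\eta\sqrt L$. Lemma 3.2 and (7) yield the upper bound.

For the lower bound, choose $K$ with $\mathbb P(|x_2|>K)=2\eta$. Set $y=\operatorname{sign}(x_2)$ on this event and $y=\operatorname{sign}(x_1)$ elsewhere. Then $0<\operatorname{opt}\le\operatorname{err}(e_1)=\eta$, and $J$ has a minimizer. Since

$$\nabla J=\mathbb E[x\tanh\langle\theta,x\rangle]-\mathbb E[yx],$$

rotational symmetry makes this minimizer a positive multiple of $\mathbb E[yx]$. The coordinates of that vector are asymptotic to $\sqrt{2/\pi}$ and $2\eta\sqrt{2L}$. Its angle with $e_1$ is thus asymptotic to $2\sqrt\pi\,\eta\sqrt L$, and (7) finishes the proof. ■

## 5. Generalization to Other Losses

The same two equations determine the order of $W$ for general tail exponents.

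**Theorem 5.1** *Let $l$ have tail exponents $(a,b)\ne(2,2)$. As $\eta\to0$, the order of $W(\eta)$ is as follows.*

| Left tail | Right tail | Order of $W(\eta)$ |
|---|---|---|
| $0\le b<1$ | $a<1+b$ | $\eta$ |
| | $a=1+b$ | $\eta\sqrt{\log L}$ |
| | $a>1+b$ | $\eta\sqrt L$ |
| $b=1$ | $a<2$ | $\eta^{2(a-1)/a}$ |
| | $a=2$ | $\eta\sqrt L$ |
| | $a>2$ | $\eta$ |
| $1<b<2$ | $a\le b$ | $1$ |
| | $b<a<2$ | $\eta^{(a-b)/(2-b)}$ |
| | $a=2$ | $\eta L^{1/(2-b)}$ |
| | $a>2$ | $\eta$ |
| $b=2$ | $a<2$ | $1$ |
| | $a>2$ | $\eta$ |
| $b>2$ | any $a$ | $1$ |

**Proof** For $b=1$, use Proposition 4.2 if $a>2$. If $a\le2$, eliminate the norm from (16) and (17) using (6), as above. Lemma 3.3 supplies the lower bound for all entries equal to $\eta$, and the upper bound is trivial for entries equal to 1. Four steps remain.

*Upper bounds for $b<1$.* Here $s'(u)\asymp(1+u)^{-b}$ for $u\ge0$, and $S(v)\gtrsim\min(v,v^{1-b})$. Also $\alpha\to0$ by Lemma 3.2. If $b=0$, then (11), (19) and (7) give $\varepsilon\lesssim\eta\sqrt L$.

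Let $0<b<1$ and $Y=(1+U)^{-b}|z_2|$. Conditioning on $z_2$ gives

$$\mathbb P(Y>\lambda)\le\frac1R\,\mathbb E\big[(|z_2|/\lambda)^{1/b}\,\mathbf 1\{|z_2|>\lambda\}\big]\lesssim\frac1R\lambda^{-1/b}e^{-\lambda^2/4}.$$

Apply the bound $\mathbb E[|h|Y]\le\lambda\eta+\mathbb E(Y-\lambda)_+$. Take $\lambda=(R\eta)^{-b}$ if $R\eta\ge1$, and $\lambda=2\sqrt{\log(e/(R\eta))}$ otherwise. Then (11) gives

$$S(R\sin\alpha)\lesssim\begin{cases}(R\eta)^{1-b},&R\eta\ge1,\\ R\eta\sqrt{\log(e/(R\eta))},&R\eta<1.\end{cases}$$

The second expression is bounded, so in both cases

$$\varepsilon\lesssim\eta\sqrt{\log\big(e+1/(R\eta)\big)}\lesssim\eta\sqrt L.\tag{20}$$

Now suppose that $a\le1+b$. Splitting at $z_1=2\sqrt L$ shows that $\mathbb E[f(1+z_1)]\lesssim\varepsilon\sqrt L+\eta\lesssim\eta L$. Hence (6) and (8) give $R^{1-a}\lesssim R^{1-b}\eta L$, that is,

$$R^{a-b}\gtrsim1/(\eta L).$$

If $a<1+b$, then $R\eta\to\infty$. If $a=1+b$, then $R\eta\gtrsim1/L$. The first inequality in (20) gives the stated bounds.

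*Lower bounds for $b<1$ and $a\ge1+b$.* If $a>1+b$, take $R=\eta^{-1+\zeta}$ with a small fixed $\zeta>0$. If $a=1+b$, take $R=\eta^{-1}L^{-(1-b)/4}$. In both cases (6) shows that

$$R\eta\to0,\qquad\eta(R\sqrt L)^{1-b}/D(R)\to\infty.\tag{21}$$

Choose $K_1$ and $K_2$ so that each of

$$B_1=\{z_1<1/R,\ z_2<-K_1\},\qquad B_2=\{z_1>K_2,\ |z_2|<1\}$$

has probability $\eta/2$. Then $K_1\asymp\sqrt{\log(1/(R\eta))}$ and $K_2\asymp\sqrt L$. Define a small angle $\alpha$ by

$$S(R\sin\alpha)=\pi\,\mathbb E[\mathbf 1_{B_1}Rs'(U)|z_2|].$$

The right side has order $R\eta K_1$, which tends to zero. So $\alpha\asymp\eta K_1$ and $R\alpha\to0$.

For $\tau\in[0,1]$, put

$$f=\mathbf 1\{\phi<\alpha\}+\mathbf 1_{B_1}+\tau\mathbf 1_{B_2}.$$

The three sets are disjoint and $\mathbb E|h|\le\eta$. Equation (11) holds because $B_2$ is symmetric in $z_2$. At $\tau=0$, the left side of (8) is $\lesssim R\alpha^2+\eta=o(1/R)$, which is less than $D(R)$. At $\tau=1$, it exceeds $D(R)$ by (21). Some $\tau$ therefore gives a stationary point, and its error is $\gtrsim\eta K_1$.

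*Upper bounds for $1<b\le2$ and $a>b$.* Recall that $R\gtrsim1/\eta$. For $j\ge1$, let

$$\alpha_j=2^{-j}\alpha,\qquad H_j=\{\alpha_j/2<\phi<\alpha_j,\ 1<\rho<2\}.$$

Then $\mathbb P(H_j)\asymp\alpha_j$, and $U\asymp R\alpha_j$ on $H_j$. If $\alpha_j\ge K\eta$ for a large constant $K$, then $\mathbb E[f\mathbf 1_{H_j}]\ge\mathbb P(H_j)-\eta\gtrsim\alpha_j$. By (10),

$$\sum_{j\ge1:\ \alpha_j\ge K\eta}\alpha_j(R\alpha_j)^{1-b}\lesssim D(R).$$

For $b=2<a$, each term equals $1/R$ and $D(R)\asymp1/R$. So the number of terms is bounded, and $\alpha\lesssim\eta$. For $b<2$, either $\alpha\lesssim\eta$, or the first term gives $\alpha^{2-b}\lesssim R^{b-1}D(R)$. Inserting (6) and $R\gtrsim1/\eta$ yields the stated bounds.

*Lower bounds for $b>1$.* Now $S$ is bounded. Fix $v_0$ large enough that $\bar\tau=S(\infty)/S(v_0)-1\le1$. Put $\delta=\pi\eta/2$ and $R=v_0/\sin\delta$. We join $f\equiv0$ to $f\equiv1$ by a path with two legs. The first leg is

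$$f=\mathbf 1\{\delta<\phi<\alpha\}+\Big(\frac{S(R\sin\alpha)}{S(v_0)}-1\Big)\mathbf 1\{\phi>\pi-\delta\},\qquad\delta\le\alpha\le\pi-\delta.$$

On the second leg, $f=1$ on $(\delta,\pi-\delta)$, and its common value on the two end intervals rises from 0 to 1.

Along the whole path, (9) holds by (13), and $\operatorname{opt}\le2\delta/\pi=\eta$ by (7). The left side of (8) varies continuously from 0 to $\mathbb E[Us'(U)]>D(R)$. So the path contains a stationary point. If it lies on the second leg, or has $\alpha>\pi/2$, its error is at least $1/2-\eta$ and we are done.

Otherwise $f$ vanishes on $(0,\delta)\cup(\pi/2,\pi-\delta)$. By (10) and the symmetry $\phi\mapsto\pi-\phi$,

$$\tfrac12D(R)\le\mathbb E[\mathbf 1\{\delta<\phi<\alpha\}Uw(-U)]+\bar\tau\,\mathbb E[\mathbf 1\{\phi<\delta\}Uw(-U)].\tag{22}$$

There are three cases.

- If $b<2$, the right side is $\lesssim\alpha^{2-b}R^{1-b}$. So $\alpha^{2-b}\gtrsim R^{b-1}D(R)$, with $R\asymp1/\eta$. Since $\varepsilon\ge(\alpha-\delta)/\pi$, this gives all the entries with $a\le2$.
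- If $b=2>a$, the right side is $\lesssim(\log R)/R=o(D(R))$. So (22) is impossible.
- If $b>2$, put $b'=\min(b,5/2)$. Since $\mathbb E\rho^{1-b'}<\infty$ and $\mathbb E[Uw(-U)]\lesssim1/R$, the right side is $\lesssim(v_0^{2-b'}+\bar\tau)/R$, with a constant independent of $v_0$. As $D(R)\gtrsim1/R$, inequality (22) is impossible once $v_0$ is large. ■

For fixed $a\in(1,2)$, the exponent of $\eta$ jumps at $b=1$. It equals 1 just below $b=1$ and tends to $a-1$ from above. At $b=1$, where the t-logistic losses lie, it is the harmonic mean of these two values.

### 5.1 Trust Losses

The trust losses of Ding et al. (2011) are $l(u)=\log(1+e^{-s_q(u)})$, where $s_q(u)=q^{-1}\operatorname{arcsinh}(qu)$ and $q>0$. Here $s=s_q$, $b=1$ and $a=1+1/q$, and (3) holds. By Theorem 5.1, their worst error has the same order as that of the t-logistic loss with $t=1+q$.

### 5.2 Bi-tempered Losses

Let $0\le t_1<1<t_2$, and let $p$ be given by (4) with $t=t_2$. The binary bi-tempered loss of Amid et al. (2019) is

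$$l=-\log_{t_1}p-\frac{1-p^{2-t_1}-(1-p)^{2-t_1}}{2-t_1}.$$

**Corollary 5.2** *For this loss, with $\sigma=t_1+t_2$,*

$$W(\eta)\asymp\begin{cases}1,&\sigma<2,\\ \eta,&2\le\sigma<3,\\ \eta L^{t_2-1},&\sigma=3,\\ \eta^{1/(\sigma-2)},&\sigma>3.\end{cases}$$

**Proof** We have $w=\big((1-p)p^{-t_1}+(1-p)^{1-t_1}\big)p'$. By (4),

$$b=2-\frac{\sigma-2}{t_2-1},\qquad a=2+\frac{3-\sigma}{t_2-1}.$$

Apply Theorem 5.1. ■

## 6. Discussion

### 6.1 The Cost of Multimodality

The robustness criterion of Ding et al. does not control stationary points, since robust losses in Theorem 5.1 range from order $\eta$ to order 1. It does control global minima.

**Theorem 6.1** *If $b\ge1$ and $x\sim N(0,I_d)$, every global minimizer of $J$ has error $\lesssim\operatorname{opt}$.*

**Proof** It suffices to show that $\alpha\lesssim\eta$ for every small positive $\eta\ge\operatorname{opt}$. We may assume that $\alpha\ge\eta$. Then $m=s(R\alpha/8)\gtrsim1$ by Lemma 3.2.

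Compare $\theta$ with $R\theta^*$, using $V$ and $N$ from that lemma. The even parts of the two risks cancel, so

$$0\ge J(\theta)-J(R\theta^*)\ge\frac1\pi\int_0^\alpha S(R\sin\phi)\,d\phi-\mathbb E\big[\mathbf 1_N|s(RV)-s(Rx_1)|\big].$$

Restricting the integral to $(\alpha/4,\alpha/2)$ shows that it is $\gtrsim\alpha m$.

For the last term, use $|V-x_1|\le\alpha\rho$ and the bound $s(kv)\le s(v)+A\log k$ for $k\ge1$, $v>0$. Outside the cone $\{|x_1|\le2\alpha\rho\}$, the difference $|s(RV)-s(Rx_1)|$ is at most $A\log2$. Inside the cone it is at most $2s(3R\alpha\rho)\le2m+48A\rho$. The cone has probability $\lesssim\alpha$ and is independent of $\rho$. Cauchy–Schwarz now gives

$$\alpha m\lesssim\eta m+\eta+\sqrt{\eta\alpha}.$$

Since $m\gtrsim1$, it follows that $\alpha\lesssim\eta$. ■

For $t>2$, the labelings of Proposition 4.1 thus give a single risk with a global minimum of error $O(\eta)$ and a local minimum of error of order $\eta^{2/t}$. On the boundary of the region $\Omega$ in that proof, $-\nabla J$ points inward. Gradient flow started in $\Omega$ therefore never leaves it.

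### 6.2 Related Work

The function $W$ is an analogue of the maximum bias curve of robust statistics (Huber, 1964), taken over all stationary points.

Error $O(\operatorname{opt})$ can be reached efficiently by localization (Awasthi et al., 2017), and we claim no new learnability result. The closest work is that of Diakonikolas et al. (2020). Besides the lower bound for convex losses, they show that stationary points of a sigmoid risk on the unit sphere lie within angle $O(\operatorname{opt})$ of $\pm\theta^*$, provided the width of the sigmoid is matched to $\operatorname{opt}$. They also point out that too small a width lets the noise dominate. In our setting the norm is free and the loss selects its own width through (8). Theorems 4.3 and 5.1 measure the consequences of that choice.

The order at $t=1$ is known, because logistic regression on Gaussian features has the direction of the averaging algorithm analyzed by Kalai et al. (2008). For other feature distributions, logistic regression is studied by Frei et al. (2021) and Ji et al. (2022). Mei et al. (2018) analyze non-convex classification risks under a correctly specified model, and Sypherd et al. (2022) study the landscape of the $\alpha$-loss. Amid et al. (2019) prove properness and consistency of the bi-tempered loss and assess its noise tolerance experimentally. None of these works determines the worst stationary error of a tempered loss.

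## 7. Conclusion and Outlook

We determined the asymptotic error of the worst stationary point of t-logistic regression under adversarial label noise. It is proportional to the noise rate exactly when $1<t<2$, and has order $\eta^{2/t}$ for $t>2$. For general losses, the two tail exponents determine its order, except at the pair $(2,2)$, which we have not treated.

Our results concern the unregularized population risk with two classes, Gaussian features and no bias term. The lower bounds come from local minima when $t=1$, or when $b=1$ and $a\le2$. In the other cases we have shown only stationarity. We do not know a closed form for $C(l_t)$, and minimizing it over $1<t<2$ would give a minimax choice of $t$.
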